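# Global Convergence of Asynchronous Nonlinear Multisplitting Relaxation with a Residual Test for Uniform P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous nonlinear multisplitting AOR methods are known to converge near a solution at which the Jacobian is an H-matrix. We add one test: a component is relaxed only if its residual is, up to a small tolerance, the largest among its neighbours. We prove that the resulting underrelaxed methods converge from every starting point for every Lipschitz uniform P-function. This covers all systems whose Jacobians lie in a compact set of P-matrices, and all P-matrix linear complementarity problems. Delays and speed ratios may be unbounded, provided that the number of unfinished updates is bounded. Convergence is geometric per epoch for a fixed parameter below an explicit threshold, which is very small in high dimension. A version with decreasing parameters needs no knowledge of the problem. Examples show that the test cannot be omitted and that negative principal minors cannot be allowed.

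## 1. Introduction

Let

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1.1}$$

be a system of nonlinear equations. Throughout, $\|\cdot\|$ is the maximum norm. We fix a reflexive and symmetric relation $\sim$ on $\{1,\dots,n\}$ such that $F_m$ depends only on the $x_j$ with $j\sim m$, and we call these $j$ the neighbours of $m$.

Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping sets with union $\{1,\dots,n\}$. We use nonlinear multisplittings $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, with the following properties.

(a) $f^{(i)}(x;x)=F(x)$. The function $f_m^{(i)}(x;y)$ depends on $y$ only through the $y_j$ with $j\sim m$. It is Lipschitz in $y$ with constant $\kappa_2$, and its difference quotients in $y_m$ are at least $\kappa_1>0$.

(b) $E_i=\mathrm{diag}(e_m^{(i)})$ and $\sum_iE_i=I$, where $e_m^{(i)}\ge e_*>0$ for $m\in J_i$ and $e_m^{(i)}=0$ otherwise.

Nonlinear multisplittings are due to Frommer [2]. Memon, Chandio and Kazi [1], and Bai, Wang and Evans [3], studied asynchronous AOR versions. The theorems of [1] give convergence from points near a solution $x^*$ when $F'(x^*)$ is an H-matrix. For linear Jacobi iteration under all schedules, the H-matrix condition is also necessary [4]. The classical global results need more structure: a maximum norm contraction or a convex potential [5], an M-function [6], or generalized diagonal dominance [7].

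A natural condition for global solvability is much weaker. A P-matrix is a real matrix whose principal minors are all positive. H-matrices with positive diagonal and matrices with positive definite symmetric part are examples. A mapping with a P-matrix Jacobian everywhere is injective [8]. The quantitative form of this property (see [9]) is that $F$ be a *Lipschitz uniform P-function*: for some $0<c\le L$ and all $x,y$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \max_m\,(x_m-y_m)(F_m(x)-F_m(y))\ge c\|x-y\|^2. \tag{1.2}$$

Under (1.2), the choice $f^{(i)}(x;y)=F(y)$ satisfies (a) with $\kappa_1=c$ and $\kappa_2=L$.

We show that (1.2) suffices for global asynchronous convergence, once the methods of [1] are given a local residual test and are sufficiently underrelaxed (Theorems 1, 2 and 5). No symmetry, monotonicity, diagonal dominance or differentiability is needed. We assume that the number of unfinished updates is bounded, and overlapping processors add their corrections to the current iterate. For uniform H-matrix Jacobians that are Lipschitz in $x$, and a test against all residuals, the admissible parameters depend on the initial residual but not on $n$ (Theorem 3). Theorem 4 gives the counterexamples.

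The test is Southwell's rule, in the neighbourwise form of Wolfson-Pou and Chow [10]. The closest convergence results for such rules concern convex minimization [11] and linear systems with Hermitian positive definite matrices or H-matrices [12]. For a linear system with a P-matrix, Fisher and Fuller [13] obtain synchronous convergence from widely separated step sizes fitted to the matrix. We know of no earlier convergence theorem for Southwell's rule on general P-matrices, even in the linear sequential case.

Two ideas in the proof come from elsewhere. The argument on nested sets of indices in Lemma 2 is modelled on Robinson's analysis of fictitious play [14]. Ordering the corrections by their reading times is the device of virtual iterates, as used in [15].

## 2. Nonlinear Multisplitting Relaxation Methods

At step $p=0,1,2,\dots$ the processors in a nonempty set $J(p)\subset\{1,\dots,\alpha\}$ deliver results. A pair $(i,p)$ with $i\in J(p)$ is a *job*. It is *read* at time $s_i(p)\le p$ and *written* at time $p$. It is *pending* at every $q$ with $s_i(p)\le q\le p$. We assume:

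(S1) every processor has infinitely many jobs;

(S2) there is a $\tau$ such that, for all $m$ and $q$, at most $\tau$ jobs $(i,p)$ with $m\in J_i$ are pending at $q$.

Condition (S2) holds if each processor reads only after its previous result has been written. Then $\tau$ is the largest number of sets $J_i$ sharing an index, whatever the delays. It also holds for every schedule with bounded delays.

**Method-I**

Choose $\omega>0$, $r\ge0$ and a tolerance $\theta\in[0,1/2]$. In job $(i,p)$, put $x=x^{s_i(p)}$ and select

$$J_i^p=\{m\in J_i:\ F_m(x)\ne0,\ \ |F_m(x)|\ge(1-\theta)|F_j(x)|\ \text{ for all } j\sim m\}. \tag{2.1}$$

For $m\notin J_i^p$ put $\hat x_m^{i,p}=x_m$. For $m\in J_i^p$, in increasing order, determine $\hat x_m^{i,p}$ from

$$f_m^{(i)}\big(x;\ u^m+(\hat x_m^{i,p}-x_m)\mathbf e_m\big)=0,\qquad u^m=x+r\sum_{j<m}(\hat x_j^{i,p}-x_j)\mathbf e_j, \tag{2.2}$$

where $\mathbf e_j$ is the $j$-th unit vector. By (a), this equation has exactly one solution. The next iterate is

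$$x^{p+1}=x^p+\omega\sum_{i\in J(p)}E_i\big(\hat x^{i,p}-x^{s_i(p)}\big). \tag{2.3}$$

If the $J_i$ are disjoint and each processor reads after its previous write, this is Method-I of [1] with the sweep restricted to $J_i^p$. If $\alpha=1$, $r=\theta=0$, there are no delays and all indices are neighbours, it is the relaxed Gauss–Southwell method, apart from the treatment of ties.

**Method-II**

Keep (2.1) and (2.3), and replace the equation in (2.2) by

$$\hat x_m^{i,p}=x_m-\frac{f_m^{(i)}(x;u^m)}{H_m^{i,p}},\qquad \kappa_1\le H_m^{i,p}\le\kappa_2. \tag{2.4}$$

By (a), the three choices of [1] are admissible:

1. the derivative of $f_m^{(i)}$ in $y_m$ at $(x;u^m)$, when it exists (AOR-Newton);
2. a difference quotient in $y_m$ with any nonzero step (AOR-Chord);
3. the difference quotient with step $f_m^{(i)}(x;u^m)$ (AOR-Steffensen).

Rates are measured in *epochs*. Put $p_0=0$. Let $p_{\nu+1}$ be the least integer greater than $p_\nu$ such that every job read before $p_\nu$ is written before $p_{\nu+1}$, and every processor has a job read in $[p_\nu,p_{\nu+1})$. By (S2), only finitely many jobs are read before any given time. With (S1), this shows that all $p_\nu$ exist.

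## 3. Preliminary Results

A mapping $G$ is a *P-function* if for all $x\ne y$ some $m$ satisfies $(x_m-y_m)(G_m(x)-G_m(y))>0$. We use the following theorem [8, 9]: a continuously differentiable mapping on a rectangle whose Jacobian is everywhere a P-matrix is a P-function on that rectangle.

**Lemma 1:** If $F$ is Lipschitz and $x\mapsto F(x)-c_0x$ is a P-function for some $c_0>0$, then (1.2) holds for some $c>0$. In particular, (1.2) holds if $F\in C^1$ and all $F'(x)$ lie in a compact set of P-matrices.

**Proof:** Let $\beta=c_0/(2L)<1$ and $\delta=\|x-y\|>0$. One of the $n$ open intervals $(\beta^{j+1}\delta,\beta^j\delta)$, $0\le j<n$, contains none of the numbers $|x_m-y_m|$. For this $j$, put $y'_m=y_m$ if $|x_m-y_m|\ge\beta^j\delta$, and $y'_m=x_m$ otherwise. Then $\|y'-y\|\le\beta^{j+1}\delta$. The P-property at $x,y'$ gives an $m$ with $\Delta=|x_m-y_m|\ge\beta^j\delta$ and

$$(x_m-y_m)(F_m(x)-F_m(y))\ge c_0\Delta^2-\Delta L\beta^{j+1}\delta\ge\tfrac12c_0\beta^{2n}\delta^2 .$$

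For the last assertion, the P-matrices form an open set. Hence all $F'(x)-c_0I$ are P-matrices for some $c_0>0$. ∎

For $x\neq y$, a maximizing index in (1.2) satisfies

$$x_m\ne y_m,\qquad \operatorname{sign}(x_m-y_m)\,(F_m(x)-F_m(y))\ge c\|x-y\|. \tag{3.1}$$

In particular $\|F(x)-F(y)\|\ge c\|x-y\|$. So any sequence along which $F$ tends to zero converges, and its limit is the only solution of (1.1).

Let $\varepsilon>0$. An *$\varepsilon$-run* is a finite or infinite sequence $z^{k+1}=z^k+d_k\mathbf e_{m_k}$ such that

(R1) $L|d_k|\le\varepsilon$;

(R2) $|F_{m_k}(z^k)|\ge|F_j(z^k)|-\varepsilon$ for all $j\sim m_k$;

(R3) $d_kF_{m_k}(z^k)<0$ whenever $|F_{m_k}(z^k)|>\varepsilon$.

We write $t_k=\|F(z^k)\|$. For the rest of this section assume (1.2), and put

$$K=10nL/c,\qquad \Gamma=nK^n. \tag{3.2}$$

The aim is to show that much movement near a large residual must have been preceded by a still larger residual. To do so, we follow a run backwards.

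Call a set $S$ of indices *closed at $z$* if $m\in S$, $j\sim m$ and $|F_j(z)|\ge|F_m(z)|-\varepsilon$ together imply $j\in S$. By (R2),

$$\text{if $S$ is closed at $z^k$ and $m_k\notin S$, then $m_k$ has no neighbour in $S$.} \tag{3.3}$$

Fix an index $b$ of the run, and choose $\mu$ with $|F_\mu(z^b)|=t_b$. Let $S_b$ be the smallest set closed at $z^b$ that contains $\mu$. For $k<b$, let $S_k$ be the smallest set closed at $z^k$ that contains $S_{k+1}$. Call step $k$ *counted* if $m_k\in S_k$. Let $\ell(k)$ be the sum of $|d_l|$ over the counted steps $l$ with $k\le l<b$.

By (3.3), an uncounted step $k$ changes no $F_m$ with $m\in S_k$. A counted step changes each of them by at most $L|d_k|$. Each index added in forming a closure lowers the least residual on the set by at most $\varepsilon$. Backward induction therefore gives

$$|F_m(z^k)|\ge t_b-(n-1)\varepsilon-L\ell(k),\qquad m\in S_k. \tag{3.4}$$

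**Lemma 2:** Suppose that $t_b\ge3\Gamma\varepsilon$ and $L\ell(0)\ge\Gamma\varepsilon$. Then there is an $a<b$ with

$$n\varepsilon\le L\ell(a)\le(\Gamma+1)\varepsilon,\qquad t_a\ge t_b+\frac{c}{2n}\,\ell(a).$$

**Proof:** For $j=0,\dots,n$, let $a_j$ be the largest $k$ with $L\ell(k)\ge K^jn\varepsilon$. By (R1), $L\ell(a_j)\le K^jn\varepsilon+\varepsilon$. The $n+1$ nonempty sets $S_{a_0}\subset\dots\subset S_{a_n}$ cannot all be different. Choose $j\ge1$ with $S_{a_j}=S_{a_{j-1}}=:S$, and put $a=a_j$, $a'=a_{j-1}$. Then $a<a'$, and $S_k=S$ for $a\le k\le a'$.

For these $k$ and for $m\in S$, (3.4) gives $|F_m(z^k)|\ge t_b-2\Gamma\varepsilon>\varepsilon$. By (R1), $F_m(z^k)$ keeps its sign on $[a,a']$. By (R3), the coordinate $z_m^k$ moves only in the direction opposite to that sign.

Let $y$ agree with $z^{a'}$ on $S$ and with $z^a$ elsewhere. Since the coordinates in $S$ move monotonically,

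$$\|z^a-y\|\ge(\ell(a)-\ell(a'))/n>0 .$$

By (3.3), $F_m(y)=F_m(z^{a'})$ for $m\in S$.

Apply (3.1) to $z^a$ and $y$. The resulting index $m$ lies in $S$, and $z_m^a-y_m$ has the sign of $F_m(z^a)$. Using (3.4) at $a'$ and the bound $L\ell(a')\le2K^{j-1}n\varepsilon$, we obtain

$$t_a\ge|F_m(z^{a'})|+\frac cn\big(\ell(a)-\ell(a')\big)\ge t_b+\frac cn\ell(a)-5K^{j-1}n\varepsilon .$$

Finally, $5K^{j-1}n\varepsilon\le5L\ell(a)/K=c\,\ell(a)/(2n)$. ∎

**Lemma 3:** (i) Every $\varepsilon$-run satisfies $t_k\le t_0+3\Gamma\varepsilon$.

(ii) Let $t_0\le T$, $24\Gamma\varepsilon\le T$ and $0<h\le\varepsilon/L$. Let indices $0=k_0\le k_1\le\dots\le k_N$ define *blocks* $[k_j,k_{j+1}]$ with the following property.

(R4) Suppose that, for all $k\in[k_j,k_{j+1}]$, a nonempty set $S$ is closed at $z^k$ and $\min_{m\in S}|F_m(z^k)|\ge T/4$. Then some step $k\in[k_j,k_{j+1})$ has $m_k\in S$ and $|d_k|\ge h$.

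If $N>3nT/(ch)$, then $t_b\le T/2$ for all $b\ge k_N$.

**Proof:** (i) Let $b$ maximize $t_k$ over an initial segment of the run. The conclusion of Lemma 2 is then impossible. So either $t_b<3\Gamma\varepsilon$, or $L\ell(0)<\Gamma\varepsilon$. In the second case (3.4) gives $t_b\le t_0+2\Gamma\varepsilon$.

(ii) Suppose that $b\ge k_N$ and $t_b>T/2$. Apply Lemma 2 repeatedly, constructing the sets $S_k$ afresh each time. This gives $b=b_0>b_1>\dots>b_Q$, where the construction from $b_Q$ has $L\ell(0)<\Gamma\varepsilon$. Put $b_{Q+1}=0$, and let $\lambda_l$ be the counted length of the stretch $[b_{l+1},b_l]$. By (i), $t_{b_Q}\le9T/8$. Hence

$$\sum_{l<Q}\lambda_l\le\frac{5nT}{4c},\qquad \lambda_l\ge nh\quad(l<Q),\qquad \lambda_Q\le\frac{\Gamma\varepsilon}{L}.$$

On each stretch, (3.4) shows that the residuals on $S_k$ are at least $T/2-2\Gamma\varepsilon\ge T/4$.

At most $Q$ blocks have some $b_l$ in their interior. Every other block lies in one stretch. On each stretch, $S_k$ changes at most $n-1$ times. By (R4), each block within a stretch on which $S_k$ is constant contains a counted step of size at least $h$. Therefore

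$$N\le nQ+n+\frac1h\sum_{l\le Q}\lambda_l\le\frac1h\Big(\frac{5nT}{2c}+\frac{2\Gamma\varepsilon}{L}\Big)\le\frac{3nT}{ch},$$

which is a contradiction. ∎

## 4. Convergence Analysis of Method-I

Properties (a), (b), (S1) and (S2) are assumed from now on.

**Theorem 1:** Let $F$ satisfy (1.2), let $\Gamma$ be given by (3.2), and let

$$0\le r\le\frac{\kappa_1}{6\kappa_2},\qquad 0\le\theta\le\frac1{144\,\Gamma},\qquad 0<\omega\le\frac{\kappa_1}{216\,\tau L\Gamma}. \tag{4.1}$$

Then (1.1) has exactly one solution $x^*$, and Method-I converges to it from every $x^0\in R^n$. For $p\ge p_\nu$,

$$c\|x^p-x^*\|\le\|F(x^p)\|\le4\cdot2^{-\sigma\nu}\|F(x^0)\|,\qquad \sigma=\frac{c\,e_*\,\omega}{102\,n\,\kappa_2}. \tag{4.2}$$

**Proof:** By (a), the solution of (2.2) has the form (2.4), with $H_m^{i,p}$ a difference quotient. We first show, by induction on $m\in J_i^p$, that

$$|f_m^{(i)}(x;u^m)-F_m(x)|\le\tfrac12|F_m(x)|.$$

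For a selected neighbour $j<m$, the induction hypothesis and (2.1) give

$$|\hat x_j^{i,p}-x_j|\le\frac{3|F_j(x)|}{2\kappa_1}\le\frac{3|F_m(x)|}{\kappa_1}.$$

So the quantity to be estimated is at most $3r\kappa_2|F_m(x)|/\kappa_1\le|F_m(x)|/2$.

It follows that job $(i,p)$ adds to each component $m\in J_i^p$ a nonzero *correction*

$$d=-\gamma F_m(x^{s_i(p)}),\qquad \gamma_-:=\frac{\omega e_*}{2\kappa_2}\le\gamma\le\gamma_+:=\frac{3\omega}{2\kappa_1}. \tag{4.3}$$

Put $\eta=L\tau\gamma_+$. By (4.1), $\eta\le1/(144\Gamma)$.

List all corrections in the order of their reading times, breaking ties arbitrarily. Apply them one at a time to $z^0=x^0$, obtaining $z^1,z^2,\dots$. Let $k(q)$ be the number of corrections read before time $q$. For $k(q)\le k\le k(q+1)$,

$$z^k-x^q\ \text{ is a sum of corrections pending at $q$, at most $\tau$ in each component.} \tag{4.4}$$

If $k=k(q)$, all of these were read before $q$.

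For $T>0$, call $(\nu,T)$ a *stage* if $\|F(z^{k(p_\nu)})\|\le T$ and every job $(i,p)$ with $s_i(p)<p_\nu\le p$ satisfies $\|F(x^{s_i(p)})\|\le2T$. We may assume $F(x^0)\neq0$, so that $(0,\|F(x^0)\|)$ is a stage. Fix a stage and put

$$\varepsilon=(4\eta+2\theta)T\le T/(24\Gamma).$$

The rest of the proof has three parts.

**Part I:** *The sequence $(z^k)_{k\ge k(p_\nu)}$ is an $\varepsilon$-run. For $q\ge p_\nu$ and $k(q)\le k\le k(q+1)$,*

$$\|F(x^q)\|\le2T,\qquad \|F(z^k)-F(x^q)\|\le2\eta T. \tag{4.5}$$

Suppose that (4.5) holds at all times in $[p_\nu,q)$, and that the sequence is an $\varepsilon$-run up to $k(q)$. Lemma 3(i) gives $\|F(z^{k(q)})\|\le9T/8$. By (4.3) and (4.4),

$$\|F(x^q)\|\le9T/8+2\eta T\le2T.$$

Now all corrections pending at $q$ have size at most $2\gamma_+T$. This gives the second bound in (4.5).

For a correction read at $q$, (R1) follows from $2L\gamma_+T\le\varepsilon$. Condition (R3) follows from (4.3) and (4.5). For $j\sim m_k$, (2.1) gives

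$$|F_{m_k}(z^k)|\ge|F_j(x^q)|-2\theta T-2\eta T\ge|F_j(z^k)|-\varepsilon,$$

which is (R2). This completes the induction.

**Part II:** *The blocks $[k(p_{\nu+2j}),k(p_{\nu+2j+2})]$ satisfy (R4) with $h=\gamma_-T/8$.*

Write $l=\nu+2j$, and let $S$ be as in (R4). Suppose that no step of the block moves a member of $S$. By (3.3), no step of the block moves a neighbour of a member of $S$ either.

All jobs read before $p_l$ are written before $p_{l+1}$. Hence, for $p_{l+1}\le q<p_{l+2}$,

$$F_m(x^q)=F_m(z^{k(q)})=F_m(z^{k(p_l)}),\qquad m\in S.$$

Choose $m\in S$ for which this value has the largest modulus. Some processor $i$ with $m\in J_i$ reads at such a time $q$. No neighbour of $m$ in $S$ has a larger residual at $x^q$. For a neighbour $m'\notin S$, closedness and (4.5) give

$$|F_{m'}(x^q)|<|F_m(x^q)|-\varepsilon+2\eta T\le|F_m(x^q)|.$$

So $m$ is selected, and its correction is a step of the block. This is a contradiction.

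Thus some step of the block moves a member of $S$. Its size is at least $\gamma_-(T/4-2\eta T)\ge h$. Also $Lh\le\eta T\le\varepsilon$.

**Part III:** *The estimate (4.2) holds.*

Let $N=\lfloor24n/(c\gamma_-)\rfloor+1$. By Lemma 3(ii) and (4.5), for $q\ge p_{\nu+2N}$ we have

$$\|F(z^{k(q)})\|\le T/2,\qquad \|F(x^q)\|\le T.$$

Every job pending at $p_{\nu+2N+1}$ was read at or after $p_{\nu+2N}$. Hence $(\nu+2N+1,T/2)$ is a stage.

Since $2N+1\le51n/(c\gamma_-)=1/\sigma$, induction over the stages and (4.5) give the bound on $\|F(x^p)\|$. The remaining assertions follow from (3.1). ∎

The constants in (4.1) need not be known. It suffices for each processor to count its own relaxations.

**Theorem 2:** Let $F$ satisfy (1.2), and take $r=\theta=0$. When processor $i$ selects component $m$ for the $j$-th time, in order of reading, let it use $\omega=1/j$ for that component. Then Method-I converges to $x^*$ from every $x^0$.

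**Proof:** The corrections have the form (4.3), now with $e_*/(\kappa_2j)\le\gamma\le1/(\kappa_1j)$. If there are finitely many, then $x^q$ is eventually constant. Its residual is zero, since otherwise a largest component would be selected. So assume that there are infinitely many.

The coefficients $\gamma$ tend to zero. For large $\nu$, all corrections written at or after $p_\nu$ satisfy $L\tau\gamma\le1/(144\Gamma)$, and $(\nu,T)$ is a stage for some $T$. Part I then shows that $F(x^q)$ is bounded. Hence the corrections and the differences (4.4) tend to zero. Consequently, for every $\varepsilon>0$, some tail of $(z^k)$ is an $\varepsilon$-run.

Suppose that $\bar t=\limsup t_k>0$. Put $\varepsilon=\bar t/(8\Gamma)$ and $\delta=c\varepsilon/(4L)$. Pass to a tail that is an $\varepsilon$-run and satisfies $t_k<\bar t+\delta$, and number it from zero.

There are arbitrarily large $b$ with $t_b>\bar t-\delta$. For such $b$, Lemma 2 would produce $t_a\ge t_b+2\delta$, which is impossible. So $L\ell(0)<\Gamma\varepsilon$. By (3.4), the residuals on all the sets $S_k$ are at least $\bar t/2$.

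Along a diagonal subsequence of these $b$, each set $S_k$ is eventually independent of $b$. The limit sets are nonempty and decrease with $k$, so they equal one set $S$ for large $k$. For all large $k$, this set is closed at $z^k$ and its residuals are at least $\bar t/2$. The sizes of the corrections of its members have a finite sum.

The argument of Part II shows that every sufficiently late block moves a member of $S$. So some processor selects some $m\in S$ infinitely often. For large $j$, the $j$-th of these corrections has size at least $e_*\bar t/(4\kappa_2j)$. Their sum diverges, a contradiction.

Hence $F(z^k)\to0$ and $F(x^q)\to0$, and (3.1) finishes the proof. ∎

When the H-matrix hypothesis of [1] holds uniformly, the factor $\Gamma$ can be avoided by testing against all residuals. Here $\langle A\rangle$ denotes the comparison matrix of $A$.

**Theorem 3:** Let all indices be neighbours, and let $F\in C^1$. Suppose that every $F'(x)$ is an H-matrix with positive diagonal, and that

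$$\|F'(x)\|\le L,\qquad\|\langle F'(x)\rangle^{-1}\|\le V,\qquad\|F'(x)-F'(y)\|\le M\|x-y\|.$$

Put $\delta=10^{-3}/(LV+MV^2\|F(x^0)\|)$. If

$$r\le\frac{\kappa_1}{6\kappa_2},\qquad\theta\le\delta,\qquad\omega\le\frac{2\kappa_1\delta}{3\tau L},$$

then Method-I converges to $x^*$. The bound on $\|F(x^p)\|$ in (4.2) holds with $\sigma=e_*\omega/(134\,n\kappa_2V)$.

**Proof:** The Jacobians lie in a compact set of P-matrices, so (1.2) holds by Lemma 1. We follow the proof of Theorem 1 and replace Lemma 3. At every stage $\varepsilon\le6\delta T$ and $T\le\|F(x^0)\|$. Hence

$$LV\varepsilon\le0.006\,T,\qquad MV^2\varepsilon\le0.006,\qquad LV\ge1.$$

Consider indices $a\le b$ of an $\varepsilon$-run such that $t_a\ge8LV\varepsilon$ and $t_k\ge t_a-\varepsilon$ for $a\le k<b$. Let $w_m$ be the total size of the steps of component $m$ in $[a,b)$. We claim that

$$\|w\|\le4V\varepsilon. \tag{4.6}$$

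By induction on $b$ and (R1), we may assume $\|w\|\le5V\varepsilon$. By (R2), each step is made at a residual of at least $t_a-2\varepsilon>5LV\varepsilon$. So for each component $m$ that moves, $F_m$ has a constant sign on $[a,b]$, and $z_m$ moves against that sign.

Initially $|F_m|\le t_a$, and just after the last step of $m$ we have $|F_m|\ge t_a-3\varepsilon$. Taylor's formula at $z^a$ therefore gives

$$(\langle F'(z^a)\rangle w)_m\le3\varepsilon+\tfrac12M\|w\|^2\le4\varepsilon .$$

For a component that does not move, the left side is nonpositive. Since $\langle F'(z^a)\rangle^{-1}\ge0$, (4.6) follows.

Next let $\lambda=\max(t_0,9LV\varepsilon)$. If $t_b>\lambda$, apply (4.6) with $a$ the last index before $b$ at which $t_a\le\lambda$. This yields

$$t_b\le t_0+13LV\varepsilon\le t_0+T/8. \tag{4.7}$$

This bound replaces Lemma 3(i), so Part I remains valid.

Now consider the steps of a stage before the first index $k^*$ with $t_{k^*}\le T/4$. Cut them into stretches, starting a new one whenever $t_k$ is more than $\varepsilon$ below its value at the start of the current one. There are at most $T/\varepsilon$ stretches, and (4.6) applies to each. So these steps have total size at most $4nVT$. Each has size at least $\gamma_-T/8$, so there are at most $32nV/\gamma_-$ of them.

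Any two consecutive epochs contain a step unless the current residual is zero. Otherwise the iterate would be constant during the second epoch, and a largest component would be selected. Hence $k^*$ is reached within $2N$ epochs, where $N=\lfloor32nV/\gamma_-\rfloor+1$. Applying (4.7) from $k^*$ gives $t_k\le T/2$ for all later $k$. Part III now applies, with $2N+1\le67nV/\gamma_-$. ∎

We turn to the necessity of the hypotheses. In the next theorem $f^{(i)}(x;y)=F(y)$, $r=0$, and the schedule is synchronous. If the test is omitted, so that $J_i^p=J_i$, Method-I is then the extrapolated Jacobi method of [1].

**Theorem 4:** (i) Let $A$ have a positive diagonal and a negative principal minor. There are a positive diagonal matrix $\Delta$ and a vector $x^0$ such that Method-I for $F(x)=\Delta Ax$ diverges for every $\omega>0$ and every $\theta\le1/2$.

(ii) There is a linear system with a $3\times3$ P-matrix for which the method without the test diverges from some $x^0$ for every $\omega>0$.

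(iii) There is a smooth $F:R^3\to R^3$ satisfying the hypotheses on $F$ in Theorem 3, with a nilpotent Jacobi iteration matrix at every point, for which the method without the test fails to converge from some $x^0$ for every $0<\omega\le1/2$.

**Proof:** (i) Let $D=\mathrm{diag}(A)$. A principal submatrix of $D^{-1}A$ has a negative determinant, hence an eigenvalue $-\lambda<0$. Extend a real eigenvector by zeros to a vector $v$, and let $S$ be its support. Then $(D^{-1}Av)_m=-\lambda v_m$ for $m\in S$.

Choose $\Delta$ so that $|F_m(v)|=1$ on $S$ and $|F_m(v)|<1/2$ elsewhere. An index outside $S$ with a nonzero residual has a neighbour in $S$. So at every positive multiple of $v$ exactly the indices in $S$ are selected. From $x^0=v$ we get $x^p=(1+\omega\lambda)^pv$.

(ii) Take $A=I+3C$, where $C$ is a cyclic permutation matrix. Its proper principal minors equal $1$, and its determinant is $28$. It has two conjugate eigenvalues with real part $-1/2$. The corresponding eigenvalues of $I-\omega A$ have modulus greater than $1$.

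(iii) Choose smooth $\varphi,\psi:R\to[0,1]$ with $\varphi=0$ on $(-\infty,2]$, $\varphi=1$ on $[3,\infty)$, $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. With indices modulo $3$, put

$$F_m(x)=x_m-G_m(x),\qquad G_m(x)=144\,\varphi(x_{m-1})\psi(x_{m+1}).$$

This is a smooth analogue of the locally acyclic Boolean networks of [16]. The gradient of $G_m$ vanishes unless $x_{m-1}>2>x_{m+1}$, and these three regions are disjoint. So $G'(x)$ has zero diagonal and at most one nonzero row. The hypotheses on $F$ follow, and $x^*=0$.

The iteration is $x\mapsto(1-\omega)x+\omega G(x)$. Start from $x\ge0$ with $x_3=X\ge24$ and $x_1,x_2\le2$. Until the first time $P$ at which $x_3\le2$, both $x_2$ and $x_3$ are multiplied by $1-\omega$ at each step.

Let $P_1$ and $P_2$ be the first times at which $x_3\le X/2$ and $x_3<3$, respectively. Then $G_1=144$ on $[P_1,P_2)$. Moreover $x_3^{P}>1$ and $x_3^{P_1}>X/4$. Therefore

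$$x_1^P\ge144\big((1-\omega)^{P-P_2}-(1-\omega)^{P-P_1}\big)=144\,x_3^P\Big(\frac1{x_3^{P_2}}-\frac1{x_3^{P_1}}\Big)\ge144\Big(\frac13-\frac16\Big)=24.$$

At time $P$ the initial situation recurs with the indices rotated. Hence $\|x^p\|\ge24$ infinitely often. A limit of the iteration would solve (1.1), so there is none. ∎

Consider the matrices with positive diagonal for which Method-I converges, for small parameters, however the equations are scaled by positive constants. By Theorem 1 this class contains all P-matrices. By Theorem 4(i) it lies in their closure.

## 5. Convergence Analysis of Method-II

**Theorem 5:** Theorems 1, 2 and 3 hold for Method-II, with the same hypotheses and constants. In particular, they hold for the AOR-Newton, AOR-Chord and AOR-Steffensen methods.

**Proof:** Those proofs use (2.2) only through the representation (2.4). ∎

For the Newton version, uniform bounds can be dropped if the parameters may depend on the initial residual.

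**Corollary 1:** Let $F\in C^1$ and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose that $F'(x)$ is a P-matrix for all $x$, or an H-matrix for all $x$. Take $f^{(i)}(x;y)=F(y)$, without assuming the bounds in (a). For each $T>0$ and $\tau$ there is an $\omega_0>0$ such that, whenever $\omega,r,\theta\le\omega_0$, the AOR-Newton method converges to the unique solution from every $x^0$ with $\|F(x^0)\|\le T$.

**Proof:** In the H-matrix case each diagonal entry of $F'$ has constant sign. Changing the signs of equations does not alter the method, so we may assume that all $F'(x)$ are P-matrices. Uniqueness follows from [8].

Let $\Lambda=\{x:\|F(x)\|\le2T\}$, and let $\Omega$ be a compact rectangle containing all points within distance $1$ of $\Lambda$. With $\Pi$ the coordinatewise projection onto $\Omega$, put

$$\tilde F(x)=F(\Pi x)+x-\Pi x.$$

For small $c_0\in(0,1)$, the mapping $G(x)=F(x)-c_0x$ is a P-function on $\Omega$. Then

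$$\tilde F(x)-c_0x=G(\Pi x)+(1-c_0)(x-\Pi x)$$

is a P-function on $R^n$. Indeed, if $\Pi x\ne\Pi y$ we use the index supplied by $G$, and otherwise any index with $x_m\ne y_m$. By Lemma 1, $\tilde F$ satisfies (1.2).

Apply Theorem 5 to $\tilde F$ with $H_m^{i,p}=\partial_mF_m(\Pi u^m)$. For small $\omega_0$, Part I shows that $\|\tilde F(z^k)\|\le2T$. It also shows that the steps $d_k$, the differences (4.4) and the differences $u^m-x$ are all smaller than $1/2$. By induction, every $z^k$ lies in $\Lambda$. Hence all evaluations take place in $\Omega$, where $\tilde F=F$. ∎

Since Theorem 1 needs no derivatives, it also applies to complementarity problems.

**Corollary 2:** Let $G$ satisfy (1.2), for example $G(x)=Ax+g$ with any P-matrix $A$. Use the test (2.1) for $F(x)=\min(x,G(x))$, and in (2.3) take

$$\hat x_m^{i,p}=\max(0,\,x_m-G_m(x)),\qquad m\in J_i^p .$$

For sufficiently small $\omega$ and $\theta$, or with the parameters of Theorem 2, the iterates converge from every $x^0$ to the solution of

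$$x\ge0,\qquad G(x)\ge0,\qquad x^TG(x)=0.$$

**Proof:** The solutions are the zeros of $F$, which is Lipschitz. Let $m$ be a maximizing index in (1.2) for $G$, say with $x_m>y_m$. Then $x_m-y_m\ge(c/L)\|x-y\|$, and

$$F_m(x)-F_m(y)\ge\min\big(x_m-y_m,\ G_m(x)-G_m(y)\big).$$

So $F$ satisfies (1.2) with $\min(c,c^2/L^2)$ in place of $c$. The iteration is Method-II for $f^{(i)}(x;y)=F(x)+y-x$, with $r=0$ and $\kappa_1=\kappa_2=1$. ∎

Two limitations remain.

**Remark I:** The results do not conflict with the necessity theorem of [4], which concerns a fixed linear iteration. The test (2.1) makes the method nonlinear even when $F$ is linear. As in [1], each job works on a single iterate $x^{s_i(p)}$. Condition (S2) is an additional restriction that [1] does not impose.

**Remark II:** The threshold (4.1) contains the factor $(c/(10nL))^n$, so it is not a practical choice of $\omega$ for large $n$. We do not know whether a threshold polynomial in $1/n$ and $c/L$ suffices under (1.2). We also do not know whether Theorem 3 holds when the test involves only the neighbours in a sparse relation.
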